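# Spurious Progress in the Sparse Bradley–Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bradley–Terry model is often fitted to several generations of competitors, although the length of a career depends on its results. We ask what this does to comparisons across generations. In our design, $N$ subjects at a time are paired at random over $T$ rounds and each stays for order $m$ rounds. Contemporaries have bounded merit ratios, and $N\ge m\ge\{\log(NT)\}^4$. In a stationary version, where every subject is succeeded by one of exactly the same merit, we prove that the error of the maximum likelihood estimate (MLE) is linear in time up to an explicit remainder. The slope has a closed form and is positive when winning prolongs careers. If also $\log(NT)=m^{o(1)}$, the MLE is uniformly consistent in all such stationary models if and only if the record spans $o(\sqrt m)$ generations. In the same regime, and given steady turnover, a linking estimator is uniformly consistent over $m^{3/2-\epsilon}$ generations, even when retirements and the merits of newcomers depend arbitrarily on the past.

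*Key words and phrases.* Bradley–Terry model, sparsity, uniform consistency, optional stopping, maximum likelihood estimation.

## 1. Introduction

When a rating puts today's players above those of forty years ago, has the game improved? Or would the rating have said so anyway? Han, Ye, Tan and Chen (2020) fit one Bradley–Terry model to the ATP matches of 1968–2016. The first four places go to players of the latest generation, and Federer is given a chance of 0.658 against McEnroe. The authors caution that merits may change during a career. We study a difficulty that remains when merits are constant and the model is exactly right: players who lose tend to leave.

In the model of Bradley and Terry (1952), subject $i$ has merit $u_i=e^{\theta_i}$, and

$$P(i\text{ defeats }j)=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=1/(1+e^{-x}). \tag{1.1}$$

Simons and Yao (1999) proved uniform consistency of the MLE for $n$ subjects in a round robin. Han et al. (2020) treated Erdős–Rényi designs with mean degree $(\log n)^3$, and Chen, Gao and Zhang (2022) reached the order $\log n$. Chen (2023) studied fixed graphs in which only nearby subjects meet. For general fixed graphs with spectral gap $\lambda_2\gg(\log n)^2$, Han, Luo and Xu (2026) bound the error by an effective resistance term plus $(\log n)^2/\lambda_2$. Yang and Ma (2026) obtain the bound $(\log n)^{3/2}/\sqrt{\lambda_2}$ and allow one stage of additional comparisons chosen after seeing outcomes. These results do not cover careers decided round by round.

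We consider randomly paired subjects with careers of order $m$ rounds and bounded merit ratios among contemporaries. Under the size and turnover conditions of Section 2, we prove three results, stated here up to logarithmic factors.

1. Whatever governs retirement, the MLE accumulates an error of at most $m^{-1/2}$ per generation.
2. In a stationary model with no progress at all, the error has a linear trend with an explicit slope. One rule attains the order $m^{-1/2}$ per generation. If subjects of equal merit retire at their $K$th loss, the trend multiplies the estimated merit by about $e^{6/K}$ per career.
3. An estimator that links successive cohorts accumulates at most $m^{-3/2}$ per generation, without knowing the retirement rule.

The ingredients of the phenomenon are familiar. Stopping rules bias the MLE (Whitehead (1986)), and individual effects produce a bias of order one over the panel length in dynamic panels (Nickell (1981)). Hamilton and Tawn (2024) report increased bias in the Bradley–Terry model under adaptive scheduling. Berry, Reese and Larkey (1999) compare eras through overlapping careers. To our knowledge, the trend caused by retirement, its slope and the resulting limit on consistency are new.

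Section 2 gives the main results, Section 3 works out two rules, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Main results

There are $N$ places and $T=Gm$ rounds, with $G\ge5$. In each round, each place is held by one subject. Each pair of places is compared with probability $p=1/(N-1)$, independently of the other pairs and of the past. Given the schedule and the past, outcomes are independent and follow (1.1). A subject thus has one comparison per round on average.

After each round, some subjects retire and newcomers take their places. Who retires, and the merits of the newcomers, may depend on the past and on auxiliary randomization. The *career* $J_i$ of subject $i$ is an interval of $\tau_i$ rounds with midpoint $c_i$. We call $g_{ij}=|c_i-c_j|/m$ the number of generations between $i$ and $j$.

Put $\ell=\log(NT)$, which has the order of the logarithm of the total number of subjects. Throughout, $m\to\infty$, and for fixed $\alpha\in(0,1/2]$ and $M\ge1$,

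$$N\ge m\ge\ell^4,\qquad \alpha m\le\tau_i\le2m,\qquad |\theta_i-\theta_j|\le\log M\ \text{ if }J_i\cap J_j\ne\emptyset. \tag{2.1}$$

An event is *overwhelming* if, for each fixed $D$, its probability is at least $1-(NT)^{-D}$ for all large $m$. We write $X\prec B$ if $|X|\le\ell^CB$ is overwhelming for some constant $C$. Such bounds are uniform in their indices, so they hold for all subjects and rounds at once.

Generations must overlap in order to be compared. Let $h=2\lfloor\alpha m/8\rfloor$.

**Condition B.** The following event is overwhelming. In any $h$ consecutive rounds at most $N/2$ newcomers enter, and at least $\alpha N/8$ enter if these rounds lie in $(m+1,T-m]$.

Let $\hat\theta$ be the usual MLE from all comparisons, and let $\delta_i=\hat\theta_i-\theta_i$. *Uniform consistency* means that $\max_{i,j}|\delta_i-\delta_j|\to0$ in probability.

### 2.1. A bound for arbitrary retirement

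**Theorem 2.1.** *Assume (2.1) and Condition B. For every $D$ there is a constant $C$ such that, for large $m$ and with probability at least $1-(NT)^{-D}$, the MLE exists, is unique up to a common shift, and satisfies*

$$|\delta_i-\delta_j|\le C(\ell+g_{ij})\sqrt{\ell/m}\qquad\text{for all } i,j. \tag{2.2}$$

**Remark 1.** For bounded $G$, the bound is $\sqrt{\ell^3/m}$, comparable to that of Han et al. (2020). The term in $g_{ij}$ charges a whole subject's standard error to each generation, as a chaining argument would. Since a generation contains order $N$ subjects, one might expect these errors to average out. The next result shows that they need not.

### 2.2. The trend

In a *stationary tour*, every holder of place $a$ has the same log-merit $\theta_a$. The collection of merits is then identical in all rounds.

A newcomer to place $a$ draws an independent private variable $U$ and retires after $\tau\in[\alpha m,m]$ rounds. Here $\tau$ is a stopping time for $U$ and the subject's own record of places met and outcomes. The rule may depend on $a$ but not on the date. Write $E_a$ for expectation over one such career, and let $\mu_a=E_a\tau$.

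Two conventions deal with the ends of the record. The first holder of $a$ retires after round $m+s$ with probability $P_a(\tau\ge s)/\mu_a$, for $1\le s\le m$, independently of everything else. Retirements due at the end of any round later than $T-m$ are cancelled. Condition B then holds automatically (Appendix C).

Let $R$ be the number of wins in a career minus the sum of the true winning probabilities in its comparisons. Define

$$I_a=p\sum_{b\ne a}\sigma'(\theta_a-\theta_b),\qquad
\kappa=\frac{6\sum_aE_a(\tau R)/\mu_a}{\sum_aI_a\,E_a(\tau^3-\tau)/\mu_a}. \tag{2.3}$$

Finally, let $\gamma\in[m^{-1/2},1]$ be such that $\tau-E_a(\tau\mid U)\prec\gamma m$. The choice $\gamma=1$ is always allowed.

**Theorem 2.2.** *In a stationary tour satisfying (2.1),*

$$(\delta_i-\delta_j)-\kappa(c_i-c_j)\ \prec\ \frac1{\sqrt m}+\frac{\gamma\,g_{ij}}{m}. \tag{2.4}$$

The slope has a direct meaning.

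**Lemma 1.** *The quantity $E_a(\tau R)$ is the derivative of a subject's mean career length with respect to its own log-merit, the rule and the opponents being fixed. If turning a loss into a win never shortens a career, then $\kappa\ge0$. In that case $\kappa=0$ only if, almost surely, no outcome affects the length of a career.*

**Remark 2.** A career that is ended by bad results goes downhill on average, even though the merit is constant. The static model can explain this only by making later opponents stronger. All subjects push the fit in the same direction, so a large $N$ does not help.

**Remark 3.** Suppose that all merits are equal and all careers have the same law. Let $S$ be wins minus losses at retirement. Then $I_a=1/4$ and $R=S/2$. The running margin $S_t$ makes $S_t^3-3tS_t$ a martingale, so

$$\kappa=\frac{4\,E S^3}{E(\tau^3-\tau)}.$$

### 2.3. A linking estimator

We return to the general model, in which real progress is allowed. Starting at round $m+2$, cut $(m+1,T-m]$ into blocks $\mathcal B_1,\dots,\mathcal B_L$ of $h$ rounds, ignoring any remainder. Let $\mathcal C_k$ be the cohort that enters during $\mathcal B_k$. Since $3h\le\alpha m$, all of $\mathcal C_k\cup\mathcal C_{k+1}$ is present throughout $\mathcal B_{k+2}$, whatever the results.

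For $k\le L-2$, fit (1.1) to the comparisons within $\mathcal C_k\cup\mathcal C_{k+1}$ during $\mathcal B_{k+2}$. Let $\hat d_k$ be the mean fitted log-merit of $\mathcal C_{k+1}$ minus that of $\mathcal C_k$. Compute $\hat d_k'$ and $\hat d_k''$ in the same way from the two halves of $\mathcal B_{k+2}$, and set

$$\check d_k=2\hat d_k-\tfrac12(\hat d_k'+\hat d_k'').$$

This is the half-panel jackknife (see Dhaene and Jochmans (2015)). If $\mathcal B_k$, with $k\le L-1$, is the block nearest to the entry of subject $i$, define

$$\check\theta_i=\hat\theta_i-\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}\hat\theta_j+\sum_{k'<k}\check d_{k'}.$$

**Theorem 2.3.** *Under (2.1) and Condition B, all these fits exist with overwhelming probability, and*

$$(\check\theta_i-\check\theta_j)-(\theta_i-\theta_j)\ \prec\ m^{-1/2}+g_{ij}\,m^{-3/2}. \tag{2.5}$$

If $\ell=m^{o(1)}$, the estimator $\check\theta$ is therefore uniformly consistent for $G\le m^{3/2-\epsilon}$, for any fixed $\epsilon>0$.

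## 3. Examples

### 3.1. Two retirement rules

Under the *$K$-loss rule*, a subject retires after the round of its $K$th loss. To meet the bounds on $\tau$, take $m=\lceil2(1+M)K\rceil$ and clip $\tau$ to $[K,m]$. Clipping has probability exponentially small in $K$. Let $q_a=p\sum_{b\ne a}\sigma(\theta_b-\theta_a)$.

**Corollary 1.** *Assume (2.1) and $\ell=m^{o(1)}$. In a stationary tour with the $K$-loss rule,*

$$\kappa=\frac{6+o(1)}{K^2}\cdot\frac{\sum_aI_a/q_a}{\sum_aI_a/q_a^2},$$

*and the MLE is uniformly consistent if and only if $T=o(K^2)$. Fix $\epsilon>0$ and a confidence level. With probability tending to one, every pair with $c_i-c_j\ge K^{3/2+\epsilon}$ satisfies*

$$\delta_i-\delta_j=(1+o(1))\,\kappa(c_i-c_j),$$

*and its Wald interval, computed from the full observed information, misses $\theta_i-\theta_j$.*

Under the *probation rule*, with $m$ even, a subject plays $m/2$ rounds. It stays for another $m/2$ rounds only if it then has more wins than losses.

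**Corollary 2.** *Assume (2.1) and $\ell=m^{o(1)}$. If $G=o(\sqrt m)$, the MLE is uniformly consistent in every stationary tour. With equal merits and the probation rule,*

$$\kappa=\Big(\frac{16}{3\sqrt\pi}+o(1)\Big)m^{-3/2},$$

*and the MLE is not uniformly consistent unless $G=o(\sqrt m)$.*

**Remark 4.** The failure is not explained by the length of the comparison graph. Draw career lengths with the same distribution as in either example, but from $U$ alone. Then $\kappa=0$ and $\gamma=m^{-1/2}$, and (2.4) gives uniform consistency for $G\le m^{3/2-\epsilon}$.

### 3.2. The size of the effect

With equal merits, Corollary 1 gives $\kappa\approx3/K^2$, and a career lasts about $2K$ rounds. Take careers of 100 matches and two subjects five careers apart. The leading term multiplies the later subject's merit by $e^{0.6}\approx1.8$, which corresponds to a winning chance of about $0.65$. This is the magnitude of the Federer–McEnroe gap quoted in the introduction. The parameters here are illustrative, and the calculation is not an analysis of the ATP data.

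## 4. Discussion

Retirement on the basis of results leaves the form of the likelihood unchanged, yet it can make the MLE inconsistent across generations. Theorem 2.3 shows that, over a much longer range, the data still contain the information needed.

The slope (2.3) is established only for stationary tours. For some rules it is smaller than the remainder in (2.4), which then gives only an upper bound. We have not optimized the logarithms, and we do not claim that $m^{3/2}$ generations is the limit for all estimators. Ageing, knockout draws and careers of very different orders of length are outside the model.

## Appendix A: Proofs of preliminary estimates

We use two known inequalities.

*Freedman's inequality* (Tropp (2011), Corollary 1.3). Let a martingale of $d\times d$ matrices start at zero and have increments of norm at most $b$. Suppose that its row and column predictable quadratic variations have norm at most $v$. The probability that its norm ever reaches $u$ is at most $2d\exp\{-u^2/(2v+2bu/3)\}$.

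*Finner's inequality* (Finner (1992)). Let $F_1,\dots,F_N\ge0$ be functions of independent variables, each variable entering at most two of the functions. Then $E\prod F_a\le\prod(EF_a^2)^{1/2}$. For functions $f_a$ with this dependence structure and $|f_a|\le B$, Hoeffding's lemma now gives

$$P\Big(\Big|\sum_a(f_a-Ef_a)\Big|\ge u\Big)\le2e^{-u^2/(4NB^2)}. \tag{A.1}$$

By truncation, $f_a\prec B$ implies $\sum_a(f_a-Ef_a)\prec B\sqrt N$, provided that $|f_a|$ and $1/B$ are bounded by a power of $NT$. This proviso holds in every use below.

A *slot* is a triple $e=(a,b,t)$ with $a<b$. For a function $f$ of the subjects, $f_{at}$ is its value at the holder of $a$ in round $t$, and $\nabla_ef=f_{at}-f_{bt}$. Let $A_e$ indicate that the comparison takes place, and put

$$w_e=\sigma'(\nabla_e\theta),\qquad w'_e=\sigma''(\nabla_e\theta),\qquad \varepsilon_e=A_e\{1(a\text{ wins})-\sigma(\nabla_e\theta)\}.$$

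We omit $e$ inside sums over slots. Let $\varepsilon_{at}$ be the total residual of place $a$ in round $t$, and let $R_i$ be its sum over the career of $i$. The likelihood equations say that

$$\sum_e\big[\varepsilon-A\{\sigma(\nabla\theta+\nabla\delta)-\sigma(\nabla\theta)\}\big]\nabla\psi=0\quad\text{for every function }\psi\text{ of the subjects}. \tag{A.2}$$

The $k$th *window* is $W_k=((k-1)m,km]$. Let $P_k$ be the set of subjects present in it, so that $N\le|P_k|\le CN$. A career meets at most three windows, and we denote the first by $k(i)$. Let $\bar f_k$ be the mean of $f$ on $P_k$, and define

$$[f]_k^2=\frac1N\sum_{i\in P_k}(f_i-\bar f_k)^2,\qquad \mathcal E_k(f)=\sum_{W_k}A(\nabla f)^2,\qquad \eta=\sqrt{\ell/m}.$$

We work on the event of Condition B. There $|P_k\cap P_{k+1}|\ge N/2$, and hence

$$|\bar f_{k+1}-\bar f_k|\le C([f]_k+[f]_{k+1}). \tag{A.3}$$

**Lemma 2.** *Let $B_e$ be bounded $2\times2$ matrices, each determined before its round. With probability at least $1-(NT)^{-D}$, the following hold.*

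*(i) The residuals of any subject over any interval of rounds sum to at most $Cm\eta$ in absolute value.*

*(ii) Every subject has between $\alpha m/2$ and $4m$ comparisons.*

*(iii) For all $k,f,\psi$,*

$$\Big|\sum_{W_k}(A_e-p)\,(f_{at},f_{bt})B_e(\psi_{at},\psi_{bt})^\top\Big|\le Cm\eta\,\|f\|_{\ell^2(P_k)}\|\psi\|_{\ell^2(P_k)}.$$

*Proof.* Label subjects by place and entry round, which gives at most $NT$ labels. Reveal the slots one at a time in order of rounds. The two holders in a slot are known before it is revealed.

For each label, the running sums of its residuals and of its variables $A_e-p$ are martingales with bounded increments and quadratic variation at most $2m$. Freedman's inequality gives (i) and (ii).

For (iii), embed $(A_e-p)B_e$ in the rows and columns of the two holders. These matrices are bounded martingale differences. Each label occurs in at most $(N-1)m$ slots of $W_k$, so both quadratic variations have norm at most $Cm$. Apply Freedman's inequality with $d=NT$. ∎

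Only finitely many families $B_e$ will be needed. Lemma 2 gives, simultaneously for all $f$ and $\psi$,

$$\Big|\sum_{W_k}\varepsilon\nabla\psi\Big|\le CNm\eta[\psi]_k,\qquad \mathcal E_k(f)\le CNm[f]_k^2,\qquad \sum_{W_k}A|\nabla f|\le CNm[f]_k, \tag{A.4}$$

$$\Big|\sum_{W_k}(A-p)w\,\nabla f\,\nabla\psi\Big|\le CNm\eta\,[f]_k[\psi]_k. \tag{A.5}$$

The last bound also holds with $1$ in place of $w$. The next two lemmas are deterministic on this event.

**Lemma 3.** *If $\omega_k>0$ and $1/2\le\omega_{k+1}/\omega_k\le2$, then $Nm\sum_k\omega_k[f]_k^2\le C\sum_k\omega_k\mathcal E_k(f)$ for every $f$.*

*Proof.* Fix $k$, and let $W$ be the union of the windows within distance two of $W_k$. It contains the careers of all members of $P_k$. Let $f_{\cdot t}$ be the mean of $f_{at}$ over places, and put

$$V_t=\sum_a(f_{at}-f_{\cdot t})^2,\qquad V=\sum_{t\in W}V_t.$$

If $|s-t|\le h$, at least $N/2$ places have the same holder in rounds $s$ and $t$. Therefore $N(f_{\cdot s}-f_{\cdot t})^2\le4(V_s+V_t)$.

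Cut $W$ into a bounded number of intervals with lengths between $h/4$ and $h/2$. In each, choose a round $s$ with $V_s\le CV/m$. Passing through these rounds, we find a number $y$ such that $N(f_{\cdot t}-y)^2\le C(V_t+V/m)$ for all $t\in W$. Each member of $P_k$ is present in at least $\alpha m$ rounds of $W$, so

$$\alpha mN[f]_k^2\le\sum_{t\in W}\sum_a(f_{at}-y)^2\le CV.$$

In round $t$ we have $p\sum_{a<b}(\nabla f)^2\ge V_t$. Thus (A.5) gives

$$V\le\sum_{|j-k|\le2}\{\mathcal E_j(f)+CNm\eta[f]_j^2\}.$$

Multiply by $\omega_k$ and sum over $k$. The last term is absorbed because $\eta\to0$. ∎

**Lemma 4.** *Let $1/C\le v_e\le1$. Suppose that*

$$\Big|\sum_eAv\,\nabla f\,\nabla\psi\Big|\le Nm\sum_k\rho_k[\psi]_k\quad\text{for all }\psi.$$

*Then $[f]_k\le C\sum_je^{-\lambda|j-k|/2}\rho_j$, for a constant $\lambda>0$.*

*Proof.* Fix $k_0$ and let $\omega_k=e^{-\lambda|k-k_0|}$. Choose numbers $\Psi_k$ with $\Psi_{k+1}-\Psi_k=\omega_k(\bar f_{k+1}-\bar f_k)$, and put

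$$\psi^{(k)}=\Psi_k+\omega_k(f-\bar f_k),\qquad \psi_i=\psi_i^{(k(i))}.$$

Then $\psi^{(k+1)}-\psi^{(k)}=(\omega_{k+1}-\omega_k)(f-\bar f_{k+1})$. With $[f]_0=0$, it follows that

$$[\psi-\omega_kf]_k\le C\lambda\omega_k([f]_{k-1}+[f]_k).$$

By (A.4) and Lemma 3, for a sufficiently small constant $\lambda$,

$$\sum_eAv\nabla f\nabla\psi\ge\frac1C\sum_k\omega_k\mathcal E_k(f)-C\lambda Nm\sum_k\omega_k[f]_k^2\ge\frac{Nm}{C'}\sum_k\omega_k[f]_k^2.$$

Also $[\psi]_k\le C\omega_k([f]_{k-1}+[f]_k)$. The hypothesis and the Cauchy–Schwarz inequality give $\sum\omega_k[f]_k^2\le C\sum\omega_k\rho_k^2$. Keep only the term $k_0$ on the left. ∎

**Lemma 5.** *Let $y_i$ and $\psi_i$ be determined when $i$ enters. Suppose that $|y_i|\le C/m$ and that $|\nabla\psi|\le C$ in $W_k$. Then*

$$\sum_{W_k}(A-p)w\,\nabla(yR)\,\nabla\psi\prec\sqrt N.$$

*Proof.* The sum equals $\sum_iy_iR_iZ_i$, where $Z_i$ is the signed sum of $(A_e-p)w_e\nabla_e\psi$ over the slots of $W_k$ that involve $i$. Regard $R_i$ and $Z_i$ as running sums. Given the past and $A_e$, the residual $\varepsilon_e$ has mean zero. Hence each product $R_iZ_i$ is a martingale, and so is $\sum_i y_iR_iZ_i$. The latter moves only in $W_k\cup W_{k+1}\cup W_{k+2}$.

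Stop it when some $|R_i|$ or $|Z_i|$ exceeds $Cm\eta$. By Freedman's inequality, this has probability at most $(NT)^{-D}$ for large $C$. Before stopping, the increment at $e$ is at most $C\eta(A_e+p)$. The quadratic variation is thus at most $C\eta^2pN^2m\le CN\ell$, and Freedman's inequality applies once more. ∎

## Appendix B: Proof of Theorem 2.1

*Step 1. Mean square bound.* We first modify the likelihood, a device also used by Han, Luo and Xu (2026). Replace $\sigma$ outside $[-\log M-1,\log M+1]$ by its tangent lines at the endpoints. The graph is connected by Lemma 3. The modified equations (A.2) are therefore the stationarity conditions of a function that is strongly concave modulo constants, and they have a solution $\delta$.

The mean value theorem gives weights $v_e\in[1/C,1]$ such that

$$\sum_eAv\nabla\delta\nabla\psi=\sum_e\varepsilon\nabla\psi=\sum_iR_i\psi_i\quad\text{for all }\psi.$$

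By (A.4), Lemma 4 and (A.3),

$$[\delta]_k\le C\eta,\qquad|\bar\delta_{k+1}-\bar\delta_k|\le C\eta. \tag{B.1}$$

*Step 2. Individual subjects.* We use the smoothing argument of Nash (1958). Let $\mathcal L$ be the Laplacian with weights $A_ev_e$. Its diagonal entries $d_i$ lie in $[m/C,Cm]$. The Markov matrix $Q=\mathrm{Id}-\frac12\operatorname{diag}(d)^{-1}\mathcal L$ is self-adjoint for $\langle f,\psi\rangle=\sum d_if_i\psi_i$, with spectrum in $[0,1]$. Since $\mathcal L\delta=R$, Lemma 2(i) gives $|\delta_i-(Q^s\delta)_i|\le Cs\eta$.

Fix $i\in P_k$ and let $\pi_s=Q^s(1_i/d_i)$. Then $\pi_s\ge0$, $\langle\pi_s,1\rangle=1$ and $(Q^s\delta)_i=\langle\pi_s,\delta\rangle$. By Lemma 3,

$$\langle\pi_s,\pi_s\rangle\le Cm\sum_j\Big\{N[\pi_s]_j^2+\frac1N\Big(\sum_{P_j}\pi_s\Big)^2\Big\}\le C\pi_s^\top\mathcal L\pi_s+\frac C{Nm}.$$

Also $\langle\pi_{s+1},\pi_{s+1}\rangle\le\langle\pi_s,\pi_s\rangle-\frac12\pi_s^\top\mathcal L\pi_s$. Together these give $\langle\pi_s,\pi_s\rangle\le C/(Nm)$ for some $s$ of order $\ell$.

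The support of $\pi_s$ lies in the sets $P_j$ with $|j-k|\le2s+2$. On each of them, write $\delta-\bar\delta_k=(\delta-\bar\delta_j)+(\bar\delta_j-\bar\delta_k)$. By (B.1) and the Cauchy–Schwarz inequality, $|\langle\pi_s,\delta\rangle-\bar\delta_k|\le C(\sqrt s+s)\eta$. Hence

$$|\delta_i-\bar\delta_k|\le C\ell\eta\qquad(i\in P_k). \tag{B.2}$$

Since $\ell\eta\to0$, we have $|\nabla\delta|\le1$ in every slot, so $\delta$ solves the unmodified equations. Concavity of the log-likelihood and connectedness give existence and uniqueness of the MLE. Finally, (B.1) and (B.2) imply (2.2). ∎

## Appendix C: Proofs for stationary tours

### C.1. Stationarity and concentration

The records of a place in different rounds are i.i.d., so its retirements form a renewal process. The law of the first retirement makes this process stationary. For $m<t\le T-m$, a retirement follows round $t$ with probability $1/\mu_a$.

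Call round $t$ *interior* if $2m<t\le T-2m$. Its holders follow the rule with no modification. For a function $f$ of the holder's career and current age in an interior round,

$$Ef=\mu_a^{-1}E_a\sum_{s=1}^\tau f(\text{career},s). \tag{C.1}$$

The comparison histories of different pairs of places are independent, and each is seen by only two places. Thus (A.1) applies to sums of functions of single places.

In particular, a place receives at most one newcomer in $h$ rounds. The probability of this is at most $h/\mu_a\le1/4$, and it is at least $\alpha/5$ inside $(m+1,T-m]$. Condition B follows from (A.1).

For the holder $i$ of $a$ in round $t$, define

$$\xi_i=\frac{R_i}{I_a\tau_i},\qquad x_{at}=\frac{c_i-t}m,\qquad\beta=\kappa m,\qquad z_{at}=\xi_{at}+\beta x_{at}.$$

Let $\bar\tau=E_a(\tau\mid U)$. Since $E_a(R\mid U)=0$, we have $E_a(\tau R)=E_a\{(\tau-\bar\tau)R\}$. Together with $E_aR^2\le m$, this gives

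$$|\beta|\le Cm^{-1/2},\qquad\beta\prec\gamma m^{-1/2},\qquad\xi_i,\ z_{at}\prec m^{-1/2}. \tag{C.2}$$

In interior rounds, (C.1) shows that $Ex_{at}=0$ and $E\xi_{at}=E_aR/(I_a\mu_a)=0$. Let $y$ denote either $x$ or $\sqrt m\,\xi$. By (A.1), $\sup_u|\sum_{a:\theta_a\le u}y_{at}|\prec\sqrt N$. For $F=\sigma'$ or $\sigma''$, summation by parts in one or both indices gives

$$\sum_{b\ne a}F(\theta_a-\theta_b)y_{bt}\prec\sqrt N,\qquad\sum_a\sum_{b\ne a}F(\theta_a-\theta_b)x_{at}y_{bt}\prec N. \tag{C.3}$$

Here we used that $F$ has two bounded derivatives, that the $\theta_a$ lie in an interval of bounded length, and that the omitted diagonal terms obey the same bounds.

Write $w_{ab}=\sigma'(\theta_a-\theta_b)$ and $w'_{ab}=\sigma''(\theta_a-\theta_b)$, and put

$$r_{at}=\varepsilon_{at}-I_az_{at},\qquad\phi_{at}=p\sum_{b\ne a}w_{ab}z_{bt}.$$

In each round, for any array $\psi$,

$$\sum_{a<b}(\varepsilon-pw\nabla z)\nabla\psi=\sum_a(r_{at}+\phi_{at})\psi_{at}. \tag{C.4}$$

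Taking $\psi=1$ shows that $r+\phi$ sums to zero over each round. By construction, both $x$ and $r$ sum to zero over each career. We always have $\phi_{at}\prec m^{-1/2}$. In interior rounds, (C.3) and $N\ge m$ improve this to $\phi_{at}\prec1/m$.

The value of $\kappa$ enters through the following identity. Index a career by age and let $\Gamma=\sum_{s\le\tau}\{(\tau+1)/2-s\}r_s$. Optional stopping gives $E_aR=E_a\sum_{s\le\tau}s\varepsilon_s=0$. Hence

$$E_a\Gamma=\tfrac12E_a(\tau R)-\tfrac1{12}\kappa I_aE_a(\tau^3-\tau),\qquad\text{and so}\qquad\sum_a\frac{E_a\Gamma}{\mu_a}=0. \tag{C.5}$$

### C.2. Proof of Theorem 2.2

Let $\zeta=\delta-\xi-\kappa c$, so that $\nabla\delta=\nabla z+\nabla\zeta$. The first step bounds $\zeta$ within windows. The second uses that bound to control its change over many windows.

*Step 1.* By (A.2), (B.2) and the mean value theorem, there are weights $v_e\in[1/C,1]$ with

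$$\sum_eAv\nabla\zeta\nabla\psi=\sum_e\big[\varepsilon-A\{\sigma(\nabla\theta+\nabla z)-\sigma(\nabla\theta)\}\big]\nabla\psi.$$

Linearize the right side and then replace $A$ by $p$. By (C.2), (A.4) and (A.5), the error is $\prec N\sum_k[\psi]_k$, simultaneously for all $\psi$. By (C.4), what remains is $\sum_i\Phi_i\psi_i$, where $\Phi_i$ is the sum of $\phi$ over the career of $i$. Thus $\Phi_i\prec\sqrt m$, and $\Phi_i\prec1$ if the whole career is interior.

Let $F_k=\sum_{i:k(i)\le k}\Phi_i$. Since $F_G=0$,

$$\sum_i\Phi_i\psi_i=\sum_i\Phi_i(\psi_i-\bar\psi_{k(i)})+\sum_{k<G}F_k(\bar\psi_k-\bar\psi_{k+1}).$$

Recall that $r$ sums to zero over careers and $r+\phi$ sums to zero over rounds. It follows that $F_k$ is the sum of $r+\phi$ over the rounds $t>km$ that remain to the holders in round $km$. In particular, $F_k\prec N\sqrt m$.

For $3\le k\le G-3$, the contribution of $\phi$ is $\prec N$. By (C.1) and (C.5), the contribution of $r$ has mean

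$$\sum_a\mu_a^{-1}E_a\sum_{s\le\tau}(s-1)r_s=-\sum_a\mu_a^{-1}E_a\Gamma=0.$$

By (A.1), it is $\prec\sqrt{Nm}\le N$. So $F_k\prec N$ for these $k$.

In view of (A.3), Lemma 4 applies with $\rho_k\prec1/m$, except in a bounded number of windows at the two ends, where $\rho_k\prec m^{-1/2}$. For any $g$ consecutive windows, we obtain

$$\sum_k[\zeta]_k\prec m^{-1/2}+g/m. \tag{C.6}$$

*Step 2.* Fix $2\le k_1<k_2\le G-2$, and put

$$g=k_2-k_1,\qquad W=(k_1m,k_2m],\qquad\mathcal R=N\sqrt m+gN\gamma.$$

All rounds of $W$ are interior. Summing over the windows of $W$, (C.6) gives

$$N\sqrt m\sum_k[\zeta]_k\prec\mathcal R. \tag{C.7}$$

In (A.2), take $\psi_i$ to be $c_i/m$ clipped to $[k_1,k_2]$. Then $\nabla\psi=1(t\in W)\nabla x$ outside at most four windows. By (A.4) and (B.1), each of these windows contributes $\prec N\sqrt m$ with either multiplier. Therefore

$$\sum_W\big[\varepsilon-A\{\sigma(\nabla\theta+\nabla\delta)-\sigma(\nabla\theta)\}\big]\nabla x\prec N\sqrt m.$$

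Expand $\sigma$ to second order. We have $\nabla\delta\prec m^{-1/2}$ and

$$(\nabla\delta)^2-(\nabla\xi)^2=(\nabla\delta+\nabla\xi)(\beta\nabla x+\nabla\zeta).$$

Using (C.2), (A.4) and (C.7), we get $\Sigma_1-\Sigma_2-\Sigma_3-\Sigma_4\prec\mathcal R$, where

$$\Sigma_1=\sum_W(\varepsilon-pw\nabla z)\nabla x,\qquad\Sigma_2=\sum_W(A-p)w\nabla z\nabla x,$$

$$\Sigma_3=\tfrac12\sum_WAw'(\nabla\xi)^2\nabla x,\qquad\Sigma_4=\sum_WAw\nabla\zeta\nabla x.$$

*The sum $\Sigma_1$.* By (C.4), $\Sigma_1=\sum_{t\in W}\sum_ax_{at}(r_{at}+\phi_{at})$. The second bound in (C.3) shows that the part with $\phi$ is $\prec g\sqrt m\le\mathcal R$.

Let $\nu_a=E_a\Gamma/(m\mu_a)$, so that $\sum_a\nu_a=0$ by (C.5). The part with $r$ is $\sum_af_a$, where

$$f_a=\sum_{t\in W}(x_{at}r_{at}-\nu_a).$$

By (C.1), $Ef_a=0$. Up to two incomplete careers, $f_a$ is a sum of at most $g/\alpha+1$ consecutive i.i.d. centred variables $\Gamma/m-\nu_a\tau$. These variables, and the incomplete careers, are $\prec\sqrt m$ by Lemma 2(i) and summation by parts. Truncation and the maximal form of Freedman's inequality give $f_a\prec\sqrt{gm}$. By (A.1),

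$$\sum_af_a\prec\sqrt{Ngm}\le N\sqrt g\le N\sqrt m+gN/\sqrt m\le\mathcal R.$$

*The sum $\Sigma_2$.* Consider one window. The part $\beta x$ of $z$ contributes $\prec\gamma N$, by (A.5) and (C.2).

In the rest, replace $\tau_i$ by $\bar\tau_i$, both in the denominator of $\xi_i$ and in the midpoint $c_i$. This changes $\xi_i$ by $\prec\gamma m^{-1/2}$ and $c_i/m$ by $\prec\gamma$. By (A.5), the cost is $\prec\gamma N$. The new denominators and midpoints are known at entry, so Lemma 5 bounds the resulting sum by $\prec\sqrt N\le\gamma N$. Hence $\Sigma_2\prec\mathcal R$.

*The sum $\Sigma_3$.* In $W_k$, we have $\nabla x=\nabla(c/m-k)$, and $c/m-k$ is bounded on $P_k$. Expand $(\nabla\xi)^2\nabla(c/m-k)$ into products of a function of each holder. Lemma 2(iii) then allows us to replace $A$ by $p$ at a cost $\prec N/\sqrt m$ per window. Since $w'_{ab}=-w'_{ba}$, what remains is

$$\frac p2\sum_{t\in W}\sum_a\sum_{b\ne a}w'_{ab}\big(\xi_{at}^2x_{at}-2\xi_{at}x_{at}\xi_{bt}+x_{at}\xi_{bt}^2\big).$$

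The first term sums to zero over each complete career, so its total is $\prec N$. In the second term sum first over $b$, and in the third sum first over $a$. By (C.3), each is $\prec\sqrt N/m$ per round. Hence $\Sigma_3\prec N+gN/\sqrt m\le\mathcal R$.

*The sum $\Sigma_4$.* By (A.5) and (C.7), we may replace $A$ by $p$ at a cost $\prec\mathcal R$. The result is

$$\sum_{k=k_1+1}^{k_2}\sum_{t\in W_k}\sum_a(\zeta_{at}-\bar\zeta_k)\Big(I_ax_{at}-p\sum_{b\ne a}w_{ab}x_{bt}\Big).$$

The sum over $b$, with its factor $p$, is $\prec m^{-1/2}$ by (C.3). Its contribution is therefore $\prec\mathcal R$ by (C.7).

Let $Y_{at}=\sum_{s\le t}x_{as}$. For a holder of age $s$ and career length $\tau$, it equals $s(\tau-s)/(2m)$. It vanishes at each retirement, so $\zeta_{at}Y_{a,t-1}=\zeta_{a,t-1}Y_{a,t-1}$. Consequently,

$$\sum_{t\in W_k}(\zeta_{at}-\bar\zeta_k)x_{at}=(\zeta_{a,km}-\bar\zeta_k)Y_{a,km}-(\zeta_{a,(k-1)m}-\bar\zeta_k)Y_{a,(k-1)m}.$$

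Multiply by $I_a$ and sum over $a$ and $k$. The two end terms are at most $CNm([\zeta]_{k_1+1}+[\zeta]_{k_2})\prec N\sqrt m$. The other terms add up to

$$\sum_{k=k_1+1}^{k_2-1}(\bar\zeta_{k+1}-\bar\zeta_k)H_k,\qquad H_k=\sum_aI_aY_{a,km}.$$

By (C.1), all these $H_k$ have the same mean,

$$H=\sum_a\frac{I_aE_a(\tau^3-\tau)}{12m\mu_a}\ge\frac{Nm}C.$$

By (A.1), $H_k-H\prec m\sqrt N\le N\sqrt m$. Now (A.3) and (C.7) give $\Sigma_4-H(\bar\zeta_{k_2}-\bar\zeta_{k_1+1})\prec\mathcal R$.

*Conclusion.* Combining the four estimates,

$$\bar\zeta_{k_2}-\bar\zeta_{k_1+1}\prec\frac{\mathcal R}{Nm}=\frac1{\sqrt m}+\frac{\gamma g}m.$$

For every $k$ we have $\bar\zeta_{k+1}-\bar\zeta_k\prec m^{-1/2}$, which handles the windows at the two ends. By (B.2) and (C.2), $\zeta_i-\bar\zeta_k\prec m^{-1/2}$ for $i\in P_k$. Since $\xi_i\prec m^{-1/2}$, this proves (2.4). ∎

### C.3. Proofs of Lemma 1 and the corollaries

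*Proof of Lemma 1.* Continue the subject's record to $m$ rounds. The score for its own log-merit is $\sum_{s\le m}\varepsilon_s$. The derivative of $E_a\tau$ is thus $E_a(\tau\sum_{s\le m}\varepsilon_s)$, which equals $E_a(\tau R)$ by optional stopping.

The slot against place $b$ at age $s$ contributes $pw_{ab}$ times the expected increase in $\tau$ when that comparison is won rather than lost. Under the stated monotonicity, all these terms are nonnegative. They all vanish only if, almost surely, no such change affects $\tau$. ∎

*Proof of Corollary 1.* Let $\Lambda_s$ count losses up to age $s$. We have $1/(1+M)\le q_a\le M/(1+M)$. Chernoff's bound therefore shows that, with overwhelming probability, there is no clipping. The number of losses in one round is $\prec1$, so $\Lambda_\tau-K\prec1$.

The martingale $\Lambda_s-q_as$ is $\prec\sqrt K$ for $s\le m$. Hence $\tau-K/q_a\prec\sqrt K$, and we may take $\gamma=m^{-1/2}$. The increments of this martingale have covariance $-I_a$ with $\varepsilon_s$, so

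$$q_aE_a(\tau R)=E_a\{(\Lambda_\tau-K)R\}-E_a\{(\Lambda_\tau-q_a\tau)R\}=(1+o(1))I_a\mu_a.$$

Also $E_a(\tau^3-\tau)/\mu_a\sim K^2/q_a^2$. This gives the formula for $\kappa$. The assertions about $\delta$ follow from (2.4), since the first and last midpoints are at least $T-2m$ apart.

The Wald variance is the supremum of $(f_i-f_j)^2/f^\top\hat{\mathcal L}f$ over nonconstant $f$, where $\hat{\mathcal L}$ is the observed information. By (B.2) and Lemma 3,

$$f^\top\hat{\mathcal L}f\ge C^{-1}Nm\sum_k[f]_k^2.$$

By (A.3), $(f_i-f_j)^2\le C(N+g_{ij})\sum_k[f]_k^2$. The variance is thus at most $C(1+g_{ij}/N)/m$. For the pairs in question, the error has order $g_{ij}/m$. Its ratio to the standard error is at least $C^{-1}\min(g_{ij}/\sqrt m,\sqrt{g_{ij}})$, which tends to infinity. ∎

*Proof of Corollary 2.* By (C.2), $|\kappa|T\le CG/\sqrt m$. The first assertion follows from (2.4) with $\gamma=1$.

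For the probation rule, let $S'$ be wins minus losses after $m/2$ rounds. It is asymptotically normal with mean zero and variance $m/2$, and $S'/\sqrt m$ is uniformly integrable. Hence

$$E(\tau R)=\frac m4E\max(S',0)\sim\frac{m^{3/2}}{8\sqrt\pi},\qquad E\tau^3\sim\frac{9m^3}{16}.$$

With $I_a=1/4$, these give the value of $\kappa$. Apply (2.4) to a first and a last holder. The trend has order $G/\sqrt m$, while the remainder is $o(1)+o(G/\sqrt m)$. ∎

## Appendix D: Proof of Theorem 2.3

Fix $k$ and condition on the past at the start of $\mathcal B_{k+2}$. Suppose that $\mathcal C_k$ and $\mathcal C_{k+1}$ both have at least $\alpha N/8$ members, as Condition B ensures. Each of the three fits then concerns between $\alpha N/4$ and $N$ subjects with fixed merits, observed for $s=h$ or $s=h/2$ rounds without retirement. Appendices A and B apply to this model with a single window, and only the constants change.

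In this appendix, $\delta$ is the error of one such fit, and sums are restricted to its subjects and rounds. Put $I_a=p\sum_{b\ne a}w_{ab}$, $\xi_a=R_a/(sI_a)$ and $\zeta=\delta-\xi$. Then

$$E\xi_a=0,\qquad E\xi_a^2=1/(sI_a),\qquad \xi_a,\ \nabla\delta\prec m^{-1/2}.$$

Repeat the linearization in Step 1 of Section C.2 with $\kappa=0$. Now $\Phi_a=sp\sum_{b\ne a}w_{ab}\xi_b$. These numbers sum to zero, and each is $\prec1$ by (A.1). Lemma 4 gives $[\zeta]\prec1/m$.

Let $\nu$ equal $1/|\mathcal C_{k+1}|$ on $\mathcal C_{k+1}$ and $-1/|\mathcal C_k|$ on $\mathcal C_k$. The error in the estimated difference of cohort means is $\nu^\top\delta$. Let $\psi$ solve

$$p\sum_{b\ne a}w_{ab}(\psi_a-\psi_b)=N\nu_a,\qquad\sum_a\psi_a=0.$$

Evaluating this equation at a maximum and at a minimum of $\psi$ shows that $|\psi_a|\le C$. The function $\psi$ is determined before $\mathcal B_{k+2}$ and is the same for the three fits.

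Insert $\psi$ in (A.2) and expand to second order. With an error $\prec N/\sqrt m$,

$$sN\,\nu^\top\delta=\sum\varepsilon\nabla\psi-\sum(A-p)w\nabla\delta\nabla\psi-\tfrac12\sum Aw'(\nabla\xi)^2\nabla\psi.$$

The second sum is $\prec N/\sqrt m$. This follows from (A.5) for its part with $\zeta$ and from Lemma 5 for its part with $\xi$.

In the third sum, Lemma 2(iii) allows us to replace $A$ by $p$ at the same cost. Expand $(\xi_a-\xi_b)^2$. By (A.1), the cross terms contribute $\prec\sqrt N$, and replacing each $\xi_a^2$ by its mean also costs $\prec\sqrt N$. We conclude that

$$\nu^\top\delta-\frac1{sN}\Big(\sum\varepsilon\nabla\psi-b_k\Big)\prec m^{-3/2},\qquad b_k=\frac p2\sum_{a<b}w'_{ab}\Big(\frac1{I_a}+\frac1{I_b}\Big)(\psi_a-\psi_b).$$

The number $b_k$ does not depend on $s$, so it cancels in the jackknife. If $d_k$ is the true difference of cohort means, then

$$\check d_k-d_k-\frac1{hN}\sum_{\mathcal B_{k+2}}\varepsilon\nabla\psi\prec m^{-3/2}.$$

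Set $\psi=0$ for any link with an undersized cohort. Over $g$ consecutive links, the displayed sums form a martingale with increments at most $C/(Nm)$ and quadratic variation at most $Cg/(Nm)$. By Freedman's inequality, their total is

$$\prec\sqrt{g/(Nm)}\le\sqrt g/m\le m^{-1/2}+gm^{-3/2}.$$

At most $C(1+g_{ij})$ links separate $i$ and $j$. Each subject is within a bounded number of generations of its reference cohort, so Theorem 2.1 bounds the error of the remaining term in $\check\theta_i$ by $\prec m^{-1/2}$. This proves (2.5). ∎
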